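# Platform Experiments with Adversarial Baseline Rewards: Adaptive Inference at Nearly the Stationary Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a platform experiment, treatments open and close in response to the data while a common baseline drifts. Only concurrent comparisons are then informative, and they must be chained through a network that was itself selected from the outcomes. With $K$ arms, existing confidence intervals may need $K^2/\varepsilon^2$ comparisons to deliver accuracy $\varepsilon$. Without a baseline, about $K/\varepsilon^2$ suffice. We first show that the loss cannot be repaired by calibrating regression standard errors: every valid interval can be forced to be $\Omega(\sqrt K)$ standard errors long. We then construct simultaneously valid intervals such that, under any adaptive schedule and any adversarial baseline, only $\widetilde O(K/\varepsilon^2)$ comparisons involve a pair not already known to accuracy $\varepsilon$. This gives a polynomial-time design with the optimal regret $\widetilde O(\sqrt{Kn})$, improving on $\widetilde O(K\sqrt n)$. It also determines the Pareto frontier between regret and estimation error up to logarithmic factors. The inference result extends to odds ratios and Bradley–Terry comparisons.

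## 1. Introduction

An adaptive experiment should treat its participants well and should also measure treatment effects. Simchi-Levi and Wang (2025) quantified the conflict between these aims: the best estimation error is of order one over the square root of the regret. They also showed that their guarantees survive when an adversary adds a common baseline to all rewards. Their estimator weights observations by inverse propensities. The baseline cancels because every arm has a positive propensity in every period.

Platform trials and online experimentation systems lack this property. Arms are added, paused and restricted to eligible participants, often because of interim results. Two arms offered today may never have been offered together, and their sample means are confounded by the baseline. Whether data from nonconcurrent periods can safely be used is a central methodological question for such trials.

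There are two standard approaches. One uses head-to-head data only, which requires a separate experiment for each of about $K^2$ pairs. The other pools all periods by regression. Its confidence intervals must then be widened by about $\sqrt K$ to allow for adaptivity, which leads to $K^2$ again. We therefore ask:

*Is robustness to an adversarial baseline still nearly free when the available arms are chosen adaptively?*

We show that it is, for both regret and inference.

### 1.1. Preliminaries

There are $K\ge2$ arms with unknown effects $\mu\in[-1,1]^K$, and $n\ge2$ periods. The treatment effects are $\Delta^{(i,j)}=\mu_i-\mu_j$.

In period $t$ the environment chooses a nonempty set $S_t\subseteq[K]$ and a baseline $f_t$. Both may depend on $\mu$, on the policy and on the entire past. Let $\mathcal G_t$ be generated by the past and these choices. The potential rewards satisfy
$$r_t(a)\in[-1,1],\qquad \mathbb E[r_t(a)\mid\mathcal G_t]=f_t+\mu_a\qquad(a\in S_t).$$
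The experimenter sees $S_t$ and reports estimates $\hat\Delta_t^{(i,j)}$. She then selects $A_t\in S_t$, using fresh coins independent of $(\mathcal G_t,r_t)$, and observes only $R_t=r_t(A_t)$.

An instance $\nu$ consists of $\mu$ and the environment's strategy. The two objectives are
$$\mathcal R_\nu(n,\pi)=\mathbb E\sum_{t=1}^n\Big(\max_{a\in S_t}\mu_a-\mu_{A_t}\Big),\qquad e_\nu(n,\hat\Delta)=\frac1n\,\mathbb E\sum_{t=1}^n\max_{i,j\in S_t}\big|\hat\Delta_t^{(i,j)}-\Delta^{(i,j)}\big|.$$
The error concerns the arms on offer, since other contrasts need not be identifiable.

To *compare* distinct arms $i,j\in S_t$, play one of them by a fair coin. Set $Y_t=2R_t$ if $i$ is played and $Y_t=-2R_t$ otherwise. Then $|Y_t|\le2$, and its conditional mean is $\Delta^{(i,j)}$. By Hoeffding's lemma, these observations fit the following definition.

**Definition 1.** A *comparison stream* has $n$ steps and a filtration $(\mathcal F_t)$. Step $t$ is either skipped or uses a pair $(i_t,j_t)$ of distinct arms, and this choice is $\mathcal F_{t-1}$-measurable. The observation $Y_t=\Delta^{(i_t,j_t)}+\xi_t$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{\lambda\xi_t}\mid\mathcal F_{t-1}]\le e^{2\lambda^2}$ for all real $\lambda$.

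We write $H$ for Shannon entropy in nats and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. The *width* of an interval means half its length. The notation $\widetilde O$ hides logarithmic factors.

### 1.2. Main Results

Our main result is Theorem 3. It gives confidence intervals for all treatment effects, valid at all times in every comparison stream. Within any set $U$ of arms, only $\widetilde O(|U|/\varepsilon^2)$ comparisons are made while the compared pair has width at least $\varepsilon$. Up to logarithms, this is the cost of estimating each arm of $U$ separately in a stationary experiment.

The table lists the resulting rates, without logarithmic factors.

| | No baseline | Adversarial baseline, confidence ellipsoids | Adversarial baseline, this paper |
|---|---|---|---|
| Comparisons at width $\ge\varepsilon$ | $K/\varepsilon^2$ | $K^2/\varepsilon^2$ | $K/\varepsilon^2$ |
| Worst-case regret | $\sqrt{Kn}$ | $K\sqrt n$ | $\sqrt{Kn}$ |
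| Error at regret budget $R$ | $\sqrt{K/R}$ | $K/\sqrt R$ | $\sqrt{K/R}$ |

Two lower bounds explain why a new method is needed. Theorem 1 shows that the factor $\sqrt K$ in an individual interval is sometimes unavoidable. Theorem 2 shows that the analogue of Theorem 3 is false for general linear models.

### 1.3. Related Work

*Regret and inference.* Our starting point is Simchi-Levi and Wang (2025), whose set of arms is fixed. Ma et al. (2026) characterize the trade-off geometrically for structured reward classes. Sahu and Wells (2026) study effects that drift smoothly. Zierahn et al. (2026) identify the best of a fixed set of arms under an adversarial baseline.

*Bandits with baselines or sleeping arms.* Removing a baseline by centering the action is due to Greenewald et al. (2017) and Krishnamurthy et al. (2018). The latter obtain regret $\widetilde O(d\sqrt n)$ in dimension $d$, and here $d=K$. Kim et al. (2025) improve the dimension dependence for a fixed action set.

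Kleinberg et al. (2010) solve the stationary problem with changing availability. Their adversarial algorithm runs EXP4 over all rankings and applies to our model. Its regret is $O(\sqrt{mKn\log K})$ when $|S_t|\le m$, hence $\widetilde O(K\sqrt n)$ in general. We know of no earlier $\widetilde O(\sqrt{Kn})$ bound in our model. To our knowledge, the inference guarantee is new even for $m=2$.

*Adaptive linear regression.* Confidence ellipsoids (Abbasi-Yadkori et al. 2011) lose a factor $\sqrt d$, which is necessary for general designs (Lattimore 2023, Lin et al. 2023). Sample splitting and related methods avoid this loss when contexts do not react to outcomes (Auer 2002, Cesa-Bianchi et al. 2009, Chu et al. 2011). Our contribution concerns the case where they do react. Counting uncertain predictions is the "knows what it knows" criterion of Li et al. (2011).

*Platform trials.* Regression adjustment for nonconcurrent data is studied by Lee and Wason (2020) and Bofill Roig et al. (2022). The network view appears in Marschner and Schou (2022), and its electrical interpretation in Rücker (2012).

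*Ideas that we borrow.* Our rating update is a one-sided linear version of Elo's (1978). Entropy has long been used to control harmonic functions (Kaimanovich and Vershik 1983, Benjamini et al. 2015), and it serves as a potential in the cut-matching game (Khandekar et al. 2007). Our overlapping neighborhoods and distance weights are inspired by sparse covers (Awerbuch and Peleg 1990) and exponential-shift clustering (Miller et al. 2013). The step specific to this paper is to let one entropy bound both the number of updates and the noise that an adaptive schedule can accumulate.

## 2. Two Obstacles to Adaptive Inference

Suppose that each period offers two arms and compares them. Regard each period as a unit resistor between its arms, and let $\mathrm{Res}(i,j)$ be the effective resistance. For a schedule fixed in advance, least squares estimates $\Delta^{(i,j)}$ with variance at most $4\,\mathrm{Res}(i,j)$. For an adaptive schedule, no method can promise comparable accuracy.

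**Theorem 1.** *Let $K$ be even and $n=3K/2-2$. There is a rule that chooses two-arm sets $S_t$ from the observed data alone and has the following properties.*

1. *At the end of the experiment, $\mathrm{Res}(1,2)\le6/K$ on every sample path.*
2. *Fix any policy. Suppose that an interval covers $\Delta^{(1,2)}$ with probability at least $1-\delta$ for every $\mu$ and every baseline sequence fixed in advance. Then, on some such instance, its length is at least $1$ with probability at least $1-2\delta$.*

The rule pairs the arms, and then matches winners with winners and losers with losers. A real difference between the two groups cannot be distinguished from luck followed by a time trend.

One could still hope that such failures are rare along any sequence of queries. For general linear models they are not. Consider an environment that knows $\beta\in\mathbb R^d$, with $\|\beta\|_2\le1$, and adaptively presents unit vectors $x_t$. A procedure reports an interval for $\langle x_t,\beta\rangle$ and then observes this value plus independent $N(0,1)$ noise.

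**Theorem 2.** *Let $0<\varepsilon\le1/80$ and $n=\lceil d^2/(400\varepsilon^2)\rceil$. Suppose that each reported interval has coverage at least $15/16$ in every environment. Then, in some environment, the expected number of the first $n$ intervals with width above $\varepsilon$ is at least $n/2$.*

A count that is nearly linear in $K$ must therefore use the special structure of pairwise differences.

## 3. Confidence Intervals under Arbitrary Schedules

### 3.1. The Algorithm

Fix $\delta\in(0,1)$ and define
$$D=\lceil\log_2K\rceil+1,\qquad \theta=\frac1{8D},\qquad \iota=\ln\frac{2K^2n^2}{\delta},\qquad \Lambda=2^{30}D^{10}\iota.$$
For each level $\ell=0,1,\dots$, define
$$\varepsilon_\ell=2^{1-\ell},\qquad \gamma_\ell=\frac{\varepsilon_\ell}{512D^3},\qquad \eta_\ell=\frac{\gamma_\ell^2}{8\iota}.$$

The algorithm, `ECR` (entropy-certified ratings), keeps a graph $G_\ell$ on $[K]$ for each level. An edge $\{a,b\}$ of $G_\ell$ stores an estimate of $\Delta^{(a,b)}$ that is meant to have accuracy $\varepsilon_\ell$. Its negative serves as the estimate of $\Delta^{(b,a)}$. Edges and their estimates are permanent. Initially $G_0$ is complete, with all estimates zero, and the other graphs have no edges.

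For each level $\ell$ and arm $v$, the *league* $(\ell,v)$ consists of the arms within distance $D$ of $v$ in $G_\ell$. When arm $a$ becomes a member, including at initialization, it receives two variables specific to that league:

- a *rating* $x_a$, initialized to the sum of the stored estimates along a shortest path from $a$ to $v$;
- a probability vector $p_a$ on $[K]$, initialized to the point mass at $a$.

The rating estimates $\Delta^{(a,v)}$. The vector $p_a$ records how much of each member's initial error the rating currently contains.

The *level* of a pair is the largest $\ell$ for which it is an edge of $G_\ell$. The reported estimate $\hat\Delta^{(i,j)}$ is the one stored on that edge, clipped to $[-2,2]$. The reported width is $w(i,j)=\varepsilon_\ell$. We set $\hat\Delta^{(i,i)}=w(i,i)=0$.

> **Algorithm 1 (`ECR`).** On receiving a comparison $(i,j,Y)$, let $\ell$ be the level of $\{i,j\}$. Put $Y^{(i,j)}=Y$ and $Y^{(j,i)}=-Y$.
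>
> 1. In every league $(\ell,v)$ containing both arms, label them $a,b$ so that $H(p_a)\le H(p_b)$, breaking ties by index. Update only $a$:
> $$x_a\leftarrow(1-\eta_\ell)x_a+\eta_\ell\big(x_b+Y^{(a,b)}\big),\qquad p_a\leftarrow(1-\eta_\ell)p_a+\eta_\ell\,p_b.$$
> 2. If two distinct arms $a,b$ are not adjacent in $G_{\ell+1}$ and satisfy $\mathrm{TV}(p_a,p_b)\le\theta$ in some league $(\ell,v)$, add their edge to $G_{\ell+1}$. Store $x_a-x_b$ from the first such league.
> 3. Admit any new members to the leagues of level $\ell+1$.

A comparison takes $O(K^3)$ arithmetic operations. Step 2 needs to inspect only pairs containing an updated member, and Step 3 needs $K$ breadth-first searches.

### 3.2. The Guarantee

The *width of a comparison* is the width of its pair just before the comparison is processed.

**Theorem 3.** *Run `ECR` on any comparison stream.*

1. *With probability at least $1-\delta$, we have $|\hat\Delta^{(i,j)}-\Delta^{(i,j)}|\le w(i,j)$ for all pairs at all times.*
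2. *On every sample path, for every $U\subseteq[K]$ and every $\ell$, at most $\Lambda|U|/\varepsilon_\ell^2$ comparisons have width $\varepsilon_\ell$ and both arms in $U$.*
3. *On every sample path, for every $\varepsilon>0$, at most $4K\Lambda/(3\varepsilon^2)$ comparisons have width at least $\varepsilon$. Any $m$ comparisons have total width at most $3\sqrt{K\Lambda m}$.*

The proof rests on three lemmas. The first says that each update makes progress.

**Lemma 1.** *Suppose that $a$ is updated against $b$ in a league of level $\ell$. Its new vector $p_a'$ satisfies*
$$H(p_a')\ge(1-\eta_\ell)H(p_a)+\eta_\ell H(p_b)+\eta_\ell\theta^2. \tag{1}$$
*Each member of the league is therefore updated at most $\ln K/(\eta_\ell\theta^2)$ times.*

The weight of an old observation in a rating depends on later pairings, which the environment chooses after seeing that observation. Martingale bounds therefore do not apply to the rating as a whole. We apply them only to the noise from an arm's own updates, and use (1) to control the noise it inherits from other arms.

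In a league $(\ell,v)$, let $\varphi_a$ be the value of $x_a-\Delta^{(a,v)}$ when $a$ is admitted. The vectors $p_a$ are supported on current members, so $\langle p_a,\varphi\rangle$ is well defined.

**Lemma 2.** *With probability at least $1-\delta$, every member $a$ of every league $(\ell,v)$ satisfies, at all times,*
$$\big|x_a-\Delta^{(a,v)}-\langle p_a,\varphi\rangle\big|\le\varepsilon_\ell/8.$$

Thus two arms with similar vectors have nearly the same rating error, and it cancels in their difference.

An arm may belong to $K$ leagues, so Lemma 1 alone gives a quadratic count. However, one comparison updates many leagues at once. To account for this, fix a level $\ell$ and let $d_t$ be the distance in $G_\ell$ just before step $t$. With $2^{-\infty}=0$, put
$$q_t(a,v)=\frac{2^{-d_t(a,v)}}{Z_t(a)},\qquad Z_t(a)=\sum_{v\in[K]}2^{-d_t(a,v)}.$$

**Lemma 3.** *For every arm $a$, we have $\sum_v\max_{t\le n}q_t(a,v)\le D$. If $\{i,j\}$ is an edge of $G_\ell$ just before step $t$, then*
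$$\sum_{v:\ i,j\text{ both in league }(\ell,v)}\min\{q_t(i,v),q_t(j,v)\}\ge\frac18.$$

**Remark 1.** `ECR` can analyze data from any policy whose assignment probabilities are known. In each period, draw an independent copy $A_t'$ of $A_t$. If the two differ, then $A_t$ is conditionally uniform on the unordered pair $\{A_t,A_t'\}$. The period can therefore be treated as a comparison of that pair.

## 4. Regret and the Pareto Frontier

Our design, `ECRE`, combines these intervals with elimination. As in Simchi-Levi and Wang (2025), forced exploration selects a point on the frontier.

> **Algorithm 2 (`ECRE`).** The input is $\rho\in[0,1]$. Run `ECR` with $\delta=1/n$. In period $t$:
>
> 1. Report the current estimates and widths.
> 2. Let $C_t=\{a\in S_t:\hat\Delta^{(b,a)}\le w(b,a)\text{ for all }b\in S_t\}$. If this set is empty, let $C_t=S_t$.
> 3. With probability $\rho$, explore and set $B_t=S_t$. Otherwise set $B_t=C_t$.
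> 4. If $B_t$ has one arm, play it. Otherwise compare a widest pair in $B_t$ and pass the result to `ECR`.

For $a\in S_t$, let $\Delta_t(a)=\max_{b\in S_t}\mu_b-\mu_a$. Put $g_t(a)=\Delta_t(a)$ if this is positive. Otherwise let $g_t(a)$ be the smallest positive $\Delta_t(b)$ over $b\in S_t$. Finally, let $g_a=\min_{t:a\in S_t}g_t(a)$. Empty minima are infinite.

**Theorem 4.** *On every instance, `ECRE` satisfies*
$$\mathcal R_\nu(n,\pi)\le\mathbb E\min\Big\{6\sqrt{K\Lambda n},\ 8\Lambda\sum_{a=1}^K\frac1{g_a}\Big\}+2\rho n+2.$$
*Let $W_t$ be the largest reported width among pairs in $S_t$. If $\rho>0$, then*
$$\frac1n\,\mathbb E\sum_{t=1}^nW_t\le3\sqrt{\frac{K\Lambda}{\rho n}},\qquad e_\nu(n,\hat\Delta)\le3\sqrt{\frac{K\Lambda}{\rho n}}+\frac4n.$$

With $\rho=0$, the regret is $O\big(\sqrt{Kn\log(Kn)}\,\log^5(2K)\big)$. For $n\ge K$, every policy has worst-case regret $\Omega(\sqrt{Kn})$, even with all arms available and no baseline (Auer et al. 2002). The minimax regret is therefore $\widetilde\Theta(\sqrt{Kn})$.

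For distinct ordered effects $\mu_{(1)}>\dots>\mu_{(K)}$, we have $\sum_a1/g_a\le2\sum_k1/(\mu_{(k)}-\mu_{(k+1)})$. This is the gap dependence that Kleinberg et al. (2010) obtain without a baseline.

The theorem also bounds the final intervals, because widths never increase. If $i$ and $j$ are offered together in $n_{ij}$ periods, their final width is at most $\sum_tW_t/n_{ij}$.

To state the frontier, let $e^*(R)$ be the smallest worst-case error among policies and estimators whose worst-case regret is at most $R$.

**Theorem 5.** *Take $\Lambda$ with $\delta=1/n$. For $16\sqrt{K\Lambda n}\le R\le n$,*
$$\frac1{16}\sqrt{\frac KR}\ \le\ e^*(R)\ \le\ 7\sqrt{\frac{K\Lambda}R}.$$
*On the class of instances in which $\min_ag_a\ge1/4$ always holds, the same bounds hold for $68K\Lambda\le R\le n$. The lower bound uses only stationary instances with all arms available.*

Hence an adversarial baseline and adaptive availability together move the frontier by at most a polylogarithmic factor.

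## 5. Extension to Odds Ratios

For binary outcomes, the baseline is often modeled on the log-odds scale. Suppose that two participants in the same period receive arms $i$ and $j$. They respond independently, with log-odds $f_t+\mu_i$ and $f_t+\mu_j$. Given that exactly one responds, it is the participant on arm $i$ with probability
$$\frac{e^{\mu_i}}{e^{\mu_i}+e^{\mu_j}},\tag{2}$$
for any real $f_t$. The discordant periods thus follow the Bradley–Terry model, which is also the standard model for leaderboards.

**Theorem 6.** *Let $\mu\in[-1,1]^K$. Consider at most $n$ adaptively chosen matches in which, given the past, $i$ beats $j$ with probability (2). There is a variant of `ECR` for which, with probability at least $1-\delta$, all three conclusions of Theorem 3 hold with $\Lambda$ replaced by $CD^{10}\iota^3$. Here $C$ is an absolute constant.*

The variant rates arms on the scale $e^{\mu}$. It uses the balance identity behind Rank Centrality (Negahban et al. 2017).

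## 6. Concluding Remarks

Adaptive scheduling can make a well-connected network of comparisons uninformative about a particular effect. It cannot do so often. Nonconcurrent data can be used validly, at a total cost within logarithmic factors of the stationary cost.

These are results about rates. The constant and the power of $\log K$ in $\Lambda$ are far too large for direct use, and we have not determined the optimal logarithmic factor. The results also rely on treatment effects being constant over time on the chosen scale.

## A. Technical Details for Section 2

### A.1. Proof to Theorem 1

Write $K=2m$. In period $k\le m$, offer $\{2k-1,2k\}$. If $R_k\ge1/2$, call the played arm $h_k$ and the other arm $l_k$. Otherwise reverse these names. Next offer $\{h_1,h_k\}$ for $k=2,\dots,m$. Finally offer $\{l_1,l_k\}$ for $k=2,\dots,m$.

We have $\{h_1,l_1\}=\{1,2\}$. These arms are joined by one direct edge and $m-1$ internally disjoint paths of length three. Thus $\mathrm{Res}(1,2)=3/(m+2)\le6/K$.

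Consider two distributions over noiseless instances.

- Under $\mathbb P_0$, we take $\mu=0$. The first $m$ baselines are independent fair bits. The next $m-1$ equal $1$, and the last $m-1$ equal $0$.
- Under $\mathbb P_1$, every baseline is $0$. Independently in each initial pair, a uniformly chosen arm has effect $1$ and the other has effect $0$.

Under both distributions, each of the first $m$ rewards is a fair bit independent of the observed past and the current action. Under $\mathbb P_1$, the arms $h_k$ are exactly those with effect $1$. So under both distributions the next $m-1$ rewards equal $1$ and the rest equal $0$. The observed data therefore have the same law.

Under $\mathbb P_0$ we have $\Delta^{(1,2)}=0$, while under $\mathbb P_1$ we have $|\Delta^{(1,2)}|=1$. Under the common law, the interval thus contains both $0$ and one of $\pm1$ with probability at least $1-2\delta$. Averaging over instances yields the claim. Q.E.D.

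### A.2. Proof to Theorem 2

Draw $\beta\sim N(0,I/(16d))$. By Markov's inequality, $\mathbb P(\|\beta\|_2>1)\le1/16$.

Let $N(m_t,\Sigma_t)$ be the posterior before step $t$. The *reference environment* draws a fresh $\zeta\sim N(0,\Sigma_t)$ and presents $x_t=\zeta/\|\zeta\|_2$. Its queries carry no further information about $\beta$. Hence the posterior is indeed Gaussian, with $\Sigma_t^{-1}=16dI+\sum_{s<t}x_sx_s^\top$. For $t\le n$,
$$\operatorname{tr}\Sigma_t\ge\frac{d^2}{\operatorname{tr}\Sigma_t^{-1}}=\frac{d^2}{16d^2+t-1}\ge200\varepsilon^2.$$
Conditionally on the past, $\mathbb Ee^{-\lambda\|\zeta\|_2^2}\le(1+2\lambda\operatorname{tr}\Sigma_t)^{-1/2}$ for $\lambda>0$. Taking $\lambda=1/(2\varepsilon^2)$ gives
$$\mathbb P(\|\zeta\|_2\le\varepsilon)\le\sqrt{e/201}<1/8.$$

Fix $t$, and modify the environment at this step only. It now uses $\zeta=\sigma(\beta-m_t)$, where $\sigma$ is a fresh fair sign. Given the observed past, $\zeta$ still has law $N(0,\Sigma_t)$ and is independent of $\sigma$. In particular, the interval at step $t$ has the same law in both environments. In the modified environment,
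$$\langle x_t,\beta\rangle=\langle x_t,m_t\rangle+\sigma\|\zeta\|_2.$$
If $\|\zeta\|_2>\varepsilon$, an interval of width at most $\varepsilon$ misses this value for at least one of the two signs. The overall probability of a miss is at most $1/16+1/16$. Therefore
$$\mathbb P(\text{width at step }t\le\varepsilon)\le\tfrac18+2\cdot\tfrac18=\tfrac38.$$

In the reference environment, the event that the width exceeds $\varepsilon$ and $\|\beta\|_2\le1$ thus has probability at least $9/16$ at every step. Summing over $t$ and averaging over $\beta$ proves the theorem. Q.E.D.

## B. Technical Details for Section 3

We drop the subscript $\ell$ when the level is fixed. Note that $\eta\le1/2$ and $1+\ln K\le D$.

### B.1. Proof to Lemma 1

Between comparisons, the following invariant holds. If two members of a league of level $\ell$ are not adjacent in $G_{\ell+1}$, their vectors are more than $\theta$ apart in total variation. Step 2 restores this after every update. Admission preserves it, because a new member's point mass is at distance $1$ from every other vector in the league.

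A pair of level $\ell$ is not an edge of $G_{\ell+1}$. Hence $\tau:=\mathrm{TV}(p_a,p_b)>\theta$ at every update. We also have $\mathrm{TV}(p_a,p_a')=\eta\tau$ and $\mathrm{TV}(p_b,p_a')=(1-\eta)\tau$. Therefore
$$\begin{aligned}
H(p_a')-(1-\eta)H(p_a)-\eta H(p_b)&=(1-\eta)\mathrm{KL}(p_a,p_a')+\eta\,\mathrm{KL}(p_b,p_a')\\
&\ge2(1-\eta)\eta^2\tau^2+2\eta(1-\eta)^2\tau^2\\
&=2\eta(1-\eta)\tau^2\ \ge\ \eta\theta^2,
\end{aligned}$$
where the first inequality is Pinsker's. This proves (1).

Since $H(p_a)\le H(p_b)$, each update raises $H(p_a)$ by at least $\eta\theta^2$. This entropy starts at zero, changes only when $a$ is updated, and never exceeds $\ln K$. Q.E.D.

### B.2. Proof to Lemma 2

Fix a league $(\ell,v)$. For the analysis, give each member $a$ a variable $y_a$ that equals zero at admission. When $a$ is updated against $b$, set
$$y_a\leftarrow(1-\eta)y_a+\eta\,\xi^{(a,b)},\qquad \xi^{(a,b)}=Y^{(a,b)}-\Delta^{(a,b)}.$$

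*An arm's own noise.* Fix $a$ and $k\le n$. If step $t$ is the $s$-th update of $a$ in this league and $s\le k$, put $c_t=\pm\eta(1-\eta)^{k-s}$. The sign is positive if $a=i_t$ and negative if $a=j_t$. At all other steps put $c_t=0$.

The level of a comparison, league membership and the choice of the updated arm are determined before $Y_t$ is observed. Thus $c_t$ is $\mathcal F_{t-1}$-measurable. Moreover,
$$\sum_tc_t^2\le\frac{\eta^2}{1-(1-\eta)^2}\le\eta.$$
If a $k$-th update occurs, then $y_a=\sum_tc_t\xi_t$ just after it. By Theorem EC.1,
$$\mathbb P\Big(\Big|\sum_tc_t\xi_t\Big|>\gamma\Big)\le2e^{-\gamma^2/(8\eta)}=\frac{\delta}{K^2n^2}.$$

One comparison raises the highest nonempty level by at most one, so updates occur only at levels $0,\dots,n-1$. A union bound over $(\ell,v,a,k)$ shows that, with probability at least $1-\delta$,
$$|y_a|\le\gamma_\ell\quad\text{for all members of all leagues at all times}.\tag{EC.1}$$

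*Inherited noise.* The rest of the argument is deterministic on (EC.1). Define
$$z_a=x_a-\Delta^{(a,v)}-\langle p_a,\varphi\rangle-y_a.$$
Primes will denote values after an update of $a$ against $b$. Since $\Delta^{(a,b)}=\Delta^{(a,v)}-\Delta^{(b,v)}$,
$$x_a'-\Delta^{(a,v)}=(1-\eta)\big(x_a-\Delta^{(a,v)}\big)+\eta\big(x_b-\Delta^{(b,v)}\big)+\eta\,\xi^{(a,b)}.$$
Subtracting the recursions for $\langle p_a,\varphi\rangle$ and $y_a$ gives
$$z_a'=(1-\eta)z_a+\eta z_b+\eta y_b.\tag{EC.2}$$

We claim that, at all times,
$$|z_a|\le\frac{\gamma}{\theta^2}H(p_a).\tag{EC.3}$$
Both sides vanish at admission. If the claim holds for all members before an update, then
$$|z_a'|\le\frac{\gamma}{\theta^2}\Big[(1-\eta)H(p_a)+\eta H(p_b)+\eta\theta^2\Big]\le\frac{\gamma}{\theta^2}H(p_a'),$$
where the first inequality uses (EC.1) and (EC.2), and the second uses (1). This proves the claim by induction. Consequently,
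$$|y_a+z_a|\le\gamma\Big(1+\frac{\ln K}{\theta^2}\Big)\le\frac{\gamma D}{\theta^2}=64D^3\gamma=\frac{\varepsilon_\ell}8.$$
Q.E.D.

### B.3. Proof to Lemma 3

Fix $a$. Write $u_t(v)=2^{-d_t(a,v)}$ and $Z_t=Z_t(a)$, and set $u_0=0$ and $Z_0=0$. Edges are never removed, so $u_t(v)$ and $Z_t$ are nondecreasing in $t$. Also $1\le Z_t\le K$ for $t\ge1$. For every $t$,
$$q_t(a,v)=\sum_{s\le t}\frac{u_s(v)-u_{s-1}(v)}{Z_t}\le\sum_{s=1}^n\frac{u_s(v)-u_{s-1}(v)}{Z_s}.$$
Taking the maximum over $t$ and summing over $v$ yields
$$\sum_v\max_tq_t(a,v)\le\sum_{s=1}^n\frac{Z_s-Z_{s-1}}{Z_s}\le1+\ln\frac{Z_n}{Z_1}\le D.$$

Now let $i$ and $j$ be adjacent. Their distances to any arm differ by at most one, or are both infinite. Hence $2^{-d_t(j,v)}\ge\frac12\,2^{-d_t(i,v)}$ and $Z_t(j)\le2Z_t(i)$. It follows that $q_t(j,v)\ge q_t(i,v)/4$.

Let $V=\{v:d_t(i,v)\le D-1\}$. Both arms belong to league $(\ell,v)$ for each $v\in V$. Furthermore, $\sum_{v\notin V}q_t(i,v)\le K2^{-D}\le1/2$. The sum in the lemma is therefore at least $\frac14\cdot\frac12$. Q.E.D.

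### B.4. Proof to Theorem 3

*Part 1.* Work on the event of Lemma 2. We prove by induction on $\ell$ that every estimate ever stored in $G_\ell$ has error at most $\varepsilon_\ell$. This holds for $\ell=0$ because $|\Delta^{(i,j)}|\le2$.

Suppose it holds for $\ell$. An initial rating in a league of level $\ell$ sums at most $D$ stored estimates, so $|\varphi_a|\le D\varepsilon_\ell$ for every member. When this league supplies an edge $\{a,b\}$ to $G_{\ell+1}$,
$$\big|x_a-x_b-\Delta^{(a,b)}\big|\le\big|\langle p_a-p_b,\varphi\rangle\big|+\frac{\varepsilon_\ell}4\le2\theta D\varepsilon_\ell+\frac{\varepsilon_\ell}4=\varepsilon_{\ell+1}.$$
This completes the induction. Clipping to $[-2,2]$ cannot increase an error.

*Part 2.* Let $N$ be the number of comparisons of level $\ell$ with both arms in $U$. Whenever one of them, at step $t$, updates arm $a$ in league $(\ell,v)$, charge $q_t(a,v)$ to $(a,v)$.

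Such a comparison updates one of its two arms in every league of level $\ell$ that contains both. By Lemma 3, it generates a total charge of at least $1/8$. By Lemma 1, each $(a,v)$ is charged at most $64D^3/\eta_\ell$ times. Hence
$$\frac N8\le\frac{64D^3}{\eta_\ell}\sum_{a\in U}\sum_v\max_tq_t(a,v)\le\frac{64D^4|U|}{\eta_\ell},$$
where the last inequality is again Lemma 3. Since $1/\eta_\ell=2^{21}D^6\iota/\varepsilon_\ell^2$, we obtain $N\le\Lambda|U|/\varepsilon_\ell^2$.

*Part 3.* For every $\varepsilon>0$,
$$\sum_{\ell:\varepsilon_\ell\ge\varepsilon}\varepsilon_\ell^{-2}\le\frac4{3\varepsilon^2},\qquad\sum_{\ell:\varepsilon_\ell\ge\varepsilon}\varepsilon_\ell^{-1}\le\frac2\varepsilon.\tag{EC.4}$$
Apply Part 2 with $U=[K]$. The first bound in (EC.4) gives the count. The second shows that any $m$ comparisons have total width at most $m\varepsilon+2K\Lambda/\varepsilon$. Take $\varepsilon=\sqrt{K\Lambda/m}$. Q.E.D.

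## C. Technical Details for Section 4

### C.1. Proof to Theorem 4

Let $\mathcal F_{t-1}$ contain $\mathcal G_t$ and the exploration coin of period $t$. The comparisons made by `ECRE` then form a comparison stream. Let $\mathcal E$ be the event in Part 1 of Theorem 3, so that $\mathbb P(\mathcal E^c)\le1/n$.

The regret of one period is at most $2$. Thus $\mathcal E^c$ contributes at most $2$ to the expected regret, and exploration periods contribute at most $2\rho n$.

Consider any other period on $\mathcal E$. An optimal arm $a^*\in S_t$ satisfies $\hat\Delta^{(b,a^*)}\le w(b,a^*)$ for all $b\in S_t$, so $a^*\in C_t$. If $|C_t|=1$, the period has no regret. Otherwise let $w_t$ be the width of its comparison. For every $a\in C_t$,
$$\Delta_t(a)\le\hat\Delta^{(a^*,a)}+w(a^*,a)\le2w(a^*,a)\le2w_t.\tag{EC.5}$$
Part 3 of Theorem 3 bounds the total regret of these periods by $6\sqrt{K\Lambda n}$.

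For the gap-dependent bound, let $U_\ell=\{a:g_a\le2\varepsilon_\ell\}$. Suppose that one of these periods has $w_t=\varepsilon_\ell$ and positive regret. By (EC.5), the played arm has a gap in $(0,2\varepsilon_\ell]$. The other compared arm either also has such a gap or is optimal. By the definition of $g_t$, both arms lie in $U_\ell$ in either case.

Part 2 of Theorem 3 holds for all sets on every path, so it applies to the random set $U_\ell$. The regret of these periods is at most
$$\sum_\ell2\varepsilon_\ell\,\frac{\Lambda|U_\ell|}{\varepsilon_\ell^2}=2\Lambda\sum_a\ \sum_{\ell:\varepsilon_\ell\ge g_a/2}\frac1{\varepsilon_\ell}\le8\Lambda\sum_a\frac1{g_a},$$
where the inequality follows from (EC.4).

We turn to inference. Let $X_t$ indicate exploration in period $t$. It is independent of $W_t$. If $X_t=1$ and $|S_t|\ge2$, the comparison has width $W_t$. If $|S_t|=1$, then $W_t=0$. By Part 3 of Theorem 3 and Jensen's inequality,
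$$\rho\,\mathbb E\sum_tW_t=\mathbb E\sum_tX_tW_t\le3\,\mathbb E\sqrt{K\Lambda\sum\nolimits_tX_t}\le3\sqrt{K\Lambda\rho n}.$$
The largest error in period $t$ is at most $W_t$ on $\mathcal E$ and at most $4$ otherwise. This gives the bound on $e_\nu$. Q.E.D.

### C.2. Proof to Theorem 5

For the upper bound, run `ECRE` with $\rho=R/(4n)$. In the first range, its regret is at most $6R/16+R/2+2\le R$. In the second range, it is at most $32K\Lambda+R/2+2\le R$. In both cases, the error is at most $6\sqrt{K\Lambda/R}+4/n\le7\sqrt{K\Lambda/R}$.

The lower bound is the two-point argument of Simchi-Levi and Wang (2025), applied to a least-played arm. Both ranges imply $R\ge K$. Let all arms always be available, with $f_t=0$ and independent rewards in $\{-1,1\}$. In instance $\nu_0$, take $\mu_1=1/2$ and all other effects zero. If the regret is at most $R$, some arm $a\ne1$ is played at most $2R/(K-1)\le4R/K$ times in expectation.

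Obtain $\nu_1$ by changing $\mu_a$ to $h=\frac14\sqrt{K/R}\le\frac14$. Both instances have $\min_bg_b\ge1/4$. By the chain rule,
$$\mathrm{KL}(\mathbb P_{\nu_0},\mathbb P_{\nu_1})\le\frac{4R}K\cdot\frac12\ln\frac1{1-h^2}\le\frac{4Rh^2}K=\frac14.$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

The two values of $\Delta^{(1,a)}$ differ by $h$. In each period, the expected absolute errors under the two instances therefore sum to at least $h(1-\mathrm{TV})\ge h/2$. Averaging over periods gives $\max\{e_{\nu_0},e_{\nu_1}\}\ge h/4$. Q.E.D.

## D. Technical Details for Section 5

### D.1. Proof to Theorem 6

*The variant.* Keep $D$, $\varepsilon_\ell$, the graphs and the leagues. Put $\iota'=\ln(8K^2n^3/\delta)$ and $r=\lceil9\iota'\rceil$, and use
$$\theta=\frac1{224e^4D},\qquad\gamma=\frac{\varepsilon_\ell\theta^2}{16e^4D},\qquad\eta=\frac{\gamma^2}{16e^{12}r\iota'},\qquad\bar\eta=\frac\eta{1+\eta}.$$
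To initialize a rating, clip its path sum to $[-2,2]$ and exponentiate. In Step 1, update the arm $a$ of smaller entropy as follows.

- If $a$ wins, set $x_a\leftarrow x_a+\eta x_b$ and leave $p_a$ unchanged.
- If $a$ loses, set $x_a\leftarrow x_a/(1+\eta)$ and $p_a\leftarrow(1-\bar\eta)p_a+\bar\eta p_b$.

In Step 2, store $\ln(x_a/x_b)$. Lemma 1 now applies to the losing updates, with $\bar\eta$ in place of $\eta$.

*The error recursion.* In league $(\ell,v)$, put $h_a=x_ae^{-\Delta^{(a,v)}}>0$, and let $\varphi_a$ be its value at admission. Let $L$ indicate that $a$ loses, and define
$$\zeta=h_b\big((1-L)e^{\mu_b-\mu_a}-L\big).$$
By (2), $\zeta$ has conditional mean zero. Also $|\zeta|\le e^2h_b$. Checking the two outcomes gives
$$h_a'=(1-\bar\eta L)(h_a+\eta\zeta)+\bar\eta Lh_b.$$
Define $y_a'=(1-\bar\eta L)(y_a+\eta\zeta)$, starting from zero, and $z_a=h_a-\langle p_a,\varphi\rangle-y_a$. A win leaves $z_a$ and $p_a$ unchanged. A loss gives (EC.2) with step $\bar\eta$. As long as all the variables $y_a$ have stayed in $[-\gamma,\gamma]$, the proof of (EC.3) applies and yields
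$$\big|h_a-\langle p_a,\varphi\rangle\big|\le\frac{\gamma D}{\theta^2}=\frac{\varepsilon_\ell}{16e^4}.\tag{EC.6}$$

*The good event.* Each update is a loss with conditional probability at least $1/(1+e^2)>1/9$. The probability that some member of some league wins $r$ consecutive updates is at most $K^2n^2e^{-r/9}\le\delta/8$.

Next, fix a league, an arm $a$, a number $k\in\{0,\dots,n\}$ and a time $s\le n$. Let $N_t$ count the losing updates of $a$ in this league through step $t$. Put $c_t=\eta(1+\eta)^{-(k-N_{t-1})}$ if all of the following hold, and $c_t=0$ otherwise:

- step $t\le s$ updates $a$ in this league, and $N_{t-1}\le k$;
- it is among the first $r$ such updates with this value of $N_{t-1}$;
- the opponent $b$ has $h_b\le2e^4$.

These weights are predictable, and $\sum_tc_t^2\le r\eta^2/(1-(1+\eta)^{-2})\le2r\eta$. Moreover, $|\zeta_t|\le2e^6$ whenever $c_t\ne0$. By Theorem EC.1, $|\sum_tc_t\zeta_t|\le\gamma$ except with probability $2e^{-\iota'}$. There are at most $2K^2n^3$ choices of the indices, so all these bounds hold except with probability $\delta/2$.

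From now on, assume that they all hold and that no run of $r$ wins occurs.

*Validity.* We show by induction on time that every stored estimate has its stated accuracy, every $|y_a|$ is at most $\gamma$, and every $h_a$ lies in $[e^{-4}/2,\,2e^4]$.

At admission, accurate stored estimates and clipping give $|\ln\varphi_a|\le\min\{D\varepsilon_\ell,4\}$. Hence $\varphi_a\in[e^{-4},e^4]$ and $|\varphi_a-1|\le14D\varepsilon_\ell$.

Suppose the claims hold before step $s$. Then the last two conditions on $c_t$ hold at every update through step $s$. After that step, $y_a=\sum_tc_t\zeta_t$ with $k=N_s$, and so $|y_a|\le\gamma$. Now (EC.6) keeps $h_a$ in the stated range. The error of a newly stored estimate is
$$|\ln h_a-\ln h_b|\le2e^4|h_a-h_b|\le2e^4\Big(28\theta D\varepsilon_\ell+\frac{\varepsilon_\ell}{8e^4}\Big)=\varepsilon_{\ell+1}.$$
This completes the induction.

*Counting.* Each member of a league has at most $\ln K/(\bar\eta\theta^2)$ losing updates. Its total number of updates is thus at most
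$$r\Big(1+\frac{\ln K}{\bar\eta\theta^2}\Big)=O\big(D^9\iota^3/\varepsilon_\ell^2\big).$$
The charging argument of Section B.4 multiplies this by $8D|U|$. This proves Part 2, and Part 3 follows as before. Q.E.D.

## E. Useful Technical Tools

**Theorem EC.1 (Azuma–Hoeffding inequality).** *Let $(\xi_t)$ be adapted and $(c_t)$ predictable, with $\sum_tc_t^2\le V$ for a constant $V$. Suppose that $\mathbb E[e^{\lambda\xi_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$ whenever $c_t\ne0$. Then, for $\gamma>0$,*
$$\mathbb P\Big(\Big|\sum_tc_t\xi_t\Big|>\gamma\Big)\le2e^{-\gamma^2/(2\sigma^2V)}.$$
*The moment condition holds if $\xi_t$ has conditional mean zero and lies in a predictable interval of length $2\sigma$.*

**Theorem EC.2 (Pinsker's inequality).** *For probability measures $P$ and $Q$, we have $\mathrm{KL}(P,Q)\ge2\,\mathrm{TV}(P,Q)^2$.*
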